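\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}

\title[Super-resolution de-noising in higher dimensions]{Nearly sharp $L^\infty$ error estimates for super-resolution de-noising in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A discrete complex measure on $\T^d$, $d\geq 2$, with atoms at least $\Delta/M$ apart, is observed through its Fourier coefficients on $\{-M,\dots,M\}^d$ with noise of $L^2$ norm at most $\epsilon$. For large $\Delta$, these data determine the measure at resolution $1/N\leq 1/M$ up to an $L^\infty$ error of order $\epsilon M^{-d/2}(N/M)$. We show that constrained and penalized total variation de-noising both miss this rate by a power of $M$, for every parameter $\tau>0$ fixed in advance. For each $\Delta\geq 2$, all large $M$ and all $N\geq 13dM$, we construct an example whose unique solution has error at least a constant times $(\epsilon+\tau)M^{-1+1/(8d\Delta)}(N/M)^2$. The noiseless case is included. Conversely, for large $\Delta$ and smooth kernels supported at scale $1/N$, the error is at most a constant times $(\epsilon+\tau)M^{-1+C_0/\Delta}(N/M)^2$. Here $C_0$ depends only on $d$, and the constant factors may also depend on $\Delta$ and the shape of the kernel.
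\end{abstract}

\maketitle

% % % % % % % % % % % % % % % % % % % %
\section{Introduction}

\subsection{Overview and Contributions}

The goal of super-resolution is to locate point sources more precisely than the bandwidth of an instrument seems to allow. Following Cand\`es and Fernandez-Granda \cite{CFG14,CFG13}, a standard approach is to look for a measure of small total variation that fits the measured Fourier coefficients. The fit is imposed either as a constraint or as a penalty.

W.~Li \cite{Li17} gave one error estimate for both versions. Suppose the sources are separated, the cutoff frequency is $M$, and the noise level and the regularization parameter both equal $\epsilon$. Then the error, smoothed by a kernel of unit height and width $1/N\leq 1/M$, is uniformly $O(\epsilon(N/M)^2)$. The estimate is proved on the circle, with the remark that it generalizes to $\T^d$.

We ask how far it can be improved for $d\geq 2$, the case that arises in imaging. There seems to be a lot of room. The torus contains about $M^d$ resolution cells, and noise of $L^2$ norm $\epsilon$ has mass $O(\epsilon M^{-d/2})$ in each of them. One might therefore expect to gain the factor $M^{-d/2}$, and a non-convex method does gain it.

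The convex methods do not. For sources that are $\Delta/M$ apart, with $\Delta$ large and fixed, we prove that the factor that can be gained is
\[
M^{-1+\Theta(1/\Delta)}\qquad\text{in every dimension } d\geq 2,
\]
and that the square on $N/M$ is necessary. The reason is that total variation minimization can collect a perturbation from the whole torus and deposit it on a \emph{line}. Over-regularizing does not help, because weak sources can play the part of the noise. The matching upper bound comes from a monotonicity inequality, which says that the error cannot concentrate much more strongly than on a line.

\subsection{Background}

Let $M(\T^d)$ denote the complex measures on $\T^d=\R^d/\Z^d$, with total variation norm $\|\cdot\|$. We write $|x|$ for the $\ell^\infty$ distance from $x\in\T^d$ to the origin. Put $\Lambda_M=\{-M,\dots,M\}^d$, let $C(\T^d;\Lambda_M)$ be the trigonometric polynomials with spectrum in $\Lambda_M$, and let
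\[
P_M\mu(x)=\sum_{m\in\Lambda_M}\hat\mu(m)e^{2\pi i m\cdot x}.
\]
The class $M_\Delta(\T^d;\Lambda_M)$ consists of the discrete measures whose distinct atoms $s,s'$ satisfy $|s-s'|\geq\Delta/M$.

The unknown is $\mu_0\in M_\Delta(\T^d;\Lambda_M)$, and the data are $P_M(\mu_0+\eta)$, where $\|P_M\eta\|_{L^2}\leq\epsilon$. Given $\delta>0$ or $\tau>0$, the two de-noising methods are
\begin{equation}
\label{SR1}\tag{SR$_\delta$}
\min_{\mu\in M(\T^d)}\|\mu\|\quad\text{subject to}\quad \|P_M(\mu-\mu_0-\eta)\|_{L^2}\leq\delta,
\end{equation}
\begin{equation}
\label{SR2}\tag{SR$_\tau$}
\min_{\mu\in M(\T^d)}\ \frac12\|P_M(\mu-\mu_0-\eta)\|_{L^2}^2+\tau\|\mu\|.
\end{equation}
For a kernel $K\in C^2(\T^d)$, set
\[
\|K\|_M=\|K\|_{L^\infty}+M^{-1}\|\nabla K\|_{L^\infty}+M^{-2}\|\nabla^2K\|_{L^\infty}.
\]
For $d=1$, $\Delta=2$ and $M\geq128$, the estimate in \cite[Theorem 1.1]{Li17} is
\begin{equation}
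\label{Li}
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C\epsilon\|K\|_M.
\end{equation}
It holds whenever $\|\mu\|\leq\|\mu_0\|+2\epsilon$ and $\|P_M(\mu-\mu_0)\|_{L^2}\leq2\epsilon$, and hence for the solutions of both problems when $\delta=\tau=\epsilon$.

We treat the two problems together through a different property. Call $\mu$ \emph{minimal} if $\|\mu\|\leq\|\mu'\|$ whenever $P_M\mu'=P_M\mu$. Any solution $\mu_\delta$ of (\ref{SR1}) or $\mu_\tau$ of (\ref{SR2}) is minimal, and
\begin{equation}
\label{residual}
\|P_M(\mu_\delta-\mu_0)\|_{L^2}\leq\epsilon+\delta,\qquad \|P_M(\mu_\tau-\mu_0)\|_{L^2}\leq\epsilon+\tau.
\end{equation}
For the second inequality, perturb $\mu_\tau$ by a small multiple of a point mass to see that $\|P_M(\mu_\tau-\mu_0-\eta)\|_{L^\infty}\leq\tau$.

\subsection{Results}

The main result is an example in which the solution misses a large atom.

\begin{theorem}
\label{thm1}
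Let $d\geq2$ and $\Delta\geq2$. There are $c,M_0>0$, depending only on $d$ and $\Delta$, with the following property. Given $M\geq M_0$, $N\geq13dM$, $\epsilon\geq0$ and $\tau>0$, there are $\mu_0\in M_\Delta(\T^d;\Lambda_M)$ and $\eta\in C(\T^d;\Lambda_M)$ with $\|\eta\|_{L^\infty}\leq\epsilon$ such that Problem (\ref{SR2}) has a unique solution $\mu$, and
\begin{equation}
\label{lower}
|K*(\mu-\mu_0)(0)|\geq c\,|K(0)|\,(\epsilon+\tau)\,M^{-1+\frac1{8d\Delta}}\Big(\frac NM\Big)^2
\end{equation}
for every continuous $K$ that vanishes outside $\{|x|<1/N\}$. The same statement holds for Problem (\ref{SR1}), with $\delta$ in place of $\tau$.
\end{theorem}

For large $\Delta$, this example is close to the worst possible.

\begin{theorem}
\label{thm2}
Let $d\geq2$. There is $C_0>0$, depending only on $d$, such that the following holds for $M\geq\Delta\geq4C_0$. If $\mu_0\in M_\Delta(\T^d;\Lambda_M)$, $\mu$ is minimal, $1/M\leq r\leq1$, and $K\in C^2(\T^d)$ is supported in $\{|x|\leq r\}$, then
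\[
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C\,r^{1-C_0/\Delta}\,\|P_M(\mu-\mu_0)\|_{L^2}\,\|K\|_M,
\]
where $C$ depends only on $d$ and $\Delta$.
\end{theorem}

The next statement, which is of a known type, shows that the data are not responsible for the loss.

\begin{proposition}
\label{bench}
There is $C>0$, depending only on $d$, such that the following holds for $M\geq\Delta\geq C$. If $\mu_0,\mu_1\in M_\Delta(\T^d;\Lambda_M)$ and $K\in C^1(\T^d)$ is supported in $\{|x|\leq1/M\}$, then
\[
\|K*(\mu_1-\mu_0)\|_{L^\infty}\leq CM^{-d/2}\|P_M(\mu_1-\mu_0)\|_{L^2}\big(\|K\|_{L^\infty}+M^{-1}\|\nabla K\|_{L^\infty}\big).
\]
\end{proposition}

\begin{remark}
Fix $d\geq 2$, a large $\Delta$, and $k\in C^2(\R^d)$ supported in $(-1,1)^d$ with $k(0)\neq0$. Let $K_N$ be the periodization of $k(Nx)$. Let $\mathcal E$ be the supremum of $\|K_N*(\mu_\tau-\mu_0)\|_{L^\infty}$ over all admissible $\mu_0$ and $\eta$ and all solutions $\mu_\tau$. For large $M$ and $N\geq13dM$, the two theorems and (\ref{residual}) give
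\[
c\,M^{-1+\frac1{8d\Delta}}\ \leq\ \frac{\mathcal E}{(\epsilon+\tau)(N/M)^2}\ \leq\ C\,M^{-1+\frac{C_0}\Delta},
\]
and likewise for (\ref{SR1}). We draw three conclusions.
\begin{enumerate}[(a)]
\item For these kernels and the actual minimizers, the right side of (\ref{Li}) can be divided by almost $M$, but not by $M$.
\item Selecting any member of $M_\Delta(\T^d;\Lambda_M)$ that fits the data within $\epsilon$ gives error $O(\epsilon M^{-d/2}N/M)$. Whatever their parameter, the convex methods are worse by a factor of order at least $M^{d/2-1+1/(8d\Delta)}N/M$.
\item For a single source and no noise, (\ref{SR2}) shrinks the amplitude by at most $\tau(2M+1)^{-d}$. For many separated sources and no noise, the local error can exceed $\tau/M$.
\end{enumerate}
\end{remark}

\begin{remark}
The example depends on $N$, $\epsilon$ and the regularization parameter, so it does not cover parameters chosen from the data. It is complex-valued, and Remark \ref{real} gives a weaker real-valued version. Our constants $c$ and $M_0$ deteriorate exponentially in a power of $\Delta$. We do not determine the best coefficient of $1/\Delta$ in the exponent.
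\end{remark}

\subsection{Related work}

\begin{enumerate}[(a)]
\item The closest results are the upper bounds in \cite{Li17,CFG13,FG13,ADG15,TBR15} and, in several variables, \cite{PKP23}. They use a dual polynomial of $\mu_0$ to control the error summed over the whole domain. We borrow their division into near and far regions and their Taylor expansion at each source. The factor $r^{1-C_0/\Delta}$ has a different origin: we localize the dual polynomial of the \emph{solution}. We know of no earlier bound of this kind, and of no earlier lower bound showing that the exponent of $M$ stops improving with the dimension.

\item Duval and Peyr\'e \cite{DP15} prove support stability for a fixed non-degenerate measure when $\tau$ and $\epsilon/\tau$ are small. Our example contains many sources of amplitude $O(\tau M^{-d})$, so it lies outside that regime.

\item Stability at the rate $M^{-d/2}$ between two separated measures was proved by Diederichs and by Hockmann and Kunis, assuming a lower bound on the amplitudes; see \cite{HK21} and its references. We prove Proposition \ref{bench} only to have a version without that assumption. For a non-convex multivariate algorithm, see \cite{FL26}.

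\item Benedetto and Li \cite{BL20} found conditions under which minimal measures are supported on intersections of hyperplanes. For the finite-dimensional Lasso, it is known that shrinkage can act as an additional noise \cite{SBC17}. Both effects have counterparts in our example.

\item Several tools are classical. Proposition \ref{fejer} starts from Fej\'er's bounded polynomials with large partial sums \cite[Chapter VIII]{Zyg}. Proposition \ref{comb} is modelled on Szeg\H{o} quadrature \cite{JNT89}. Proposition \ref{positive} uses an interpolation argument in the style of M.~Riesz and Boas \cite[Chapter 11]{Boa54}. The last step for Theorem \ref{thm2} imitates the monotonicity formula for minimal surfaces.
\end{enumerate}

% % % % % % % % % % % % % % % % % % % %
\section{Proofs}

\subsection{Notation}

The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. We write $\one=(1,\dots,1)$, and $\Gamma=\{t\one\colon t\in\T\}$ is the diagonal of $\T^d$. For $0<R\leq\infty$, let
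\[
\chi_R(x)=\prod_{j=1}^d\big(1+|x_j|/R\big)^{-2}.
\]
If the points of $S\subseteq\T^d$ are at least $R$ apart, then comparison with an integral gives
\begin{equation}
\label{sum}
\sum_{s\in S,\ |x-s|\geq t}\chi_R(x-s)\lesssim(1+t/R)^{-1},\qquad x\in\T^d,\ t\geq0.
\end{equation}

\subsection{Preliminary results for the lower bound}

The first proposition supplies the part of the example that lives on $\Gamma$.

\begin{proposition}
\label{comb}
Let $Q\geq4$ and $n\geq4Q$ be integers, and let $0<a\leq1/(2\pi n)$. There are discrete measures $\sigma_0,\sigma_1\in M(\T)$ with the following properties.
\begin{enumerate}[(a)]
\item The measure $\sigma_1$ is positive and has at most $n$ atoms, none of them in $(-a,a)$.
\item The atoms of $\sigma_0$ are at least $(Q-2)/n$ apart, and
\[
|\sigma_0(\{0\})|\geq\frac1{4\pi^2n^3a^2}\Big(\frac n{4Q}\Big)^{\pi/(8Q)}.
\]
\item The moments $c_l=\int e^{2\pi ilt}\,d(\sigma_1-\sigma_0)(t)$ vanish for $0<l<n$, and $|c_l|\lesssim4^{-l}+4^{l-n}$ for all $l\in\Z$.
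\end{enumerate}
\end{proposition}

\begin{proof}
Write $\zeta=e^{2\pi it}$. For $0<r<1$, the Poisson kernel $\mathcal P(t)=(1-r^2)/|\zeta-r|^2$ is even, decreases on $[0,1/2]$, and satisfies
\[
\frac{\mathcal P(0)}{\mathcal P(a)}=1+\frac{4r\sin^2\pi a}{(1-r)^2}\leq1+\pi^2a^2\mathcal P(0)^2.
\]
Its mean over $[0,a]$ is therefore below $n$ when $\mathcal P(0)=n$, and above $n$ when $\mathcal P(0)=2n$. Fix an intermediate $r$ for which the mean equals $n$. Then $r>1/2$, $\mathcal P(a)<n$, and
\begin{equation}
\label{flat}
0<\mathcal P(0)-n\leq\mathcal P(0)-\mathcal P(a)\leq4\pi^2n^3a^2.
\end{equation}
Put $\phi(t)=\int_0^t(n-\mathcal P)$, so that
\[
B(\zeta):=\zeta^n\,\frac{1-r\zeta}{\zeta-r}=e^{2\pi i\phi(t)}.
\]
We have $\phi(a)=0$, $\phi(1-a)=n-1$, and $0<\phi'<n$ on $[a,1-a]$. Let $t_0=0$, and for $1\leq k\leq n$ define $t_k\in[a,1-a]$ by $\phi(t_k)=k-1$. Consecutive points among $t_1,\dots,t_n$ are more than $1/n$ apart, so $(k-1)/n<t_k<k/n$ for $k\geq1$. Since $B$ has degree $n+1$, the solutions of $B=1$ are exactly the points $e^{2\pi it_k}$, and they are simple. The residue of $1/(\zeta(B-1))$ at $e^{2\pi it_k}$ is $1/\phi'(t_k)$.

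We now move a sparse set of these poles toward the origin. Let $I$ be the set of multiples of $Q$ in $[1,n/4]$, let $u_k=t_k-1/(2n)$ for $k\in I$, and define
\[
Y(\zeta)=\prod_{k\in I}e^{\pi i(u_k-t_k)}\frac{\zeta-e^{2\pi it_k}}{\zeta-e^{2\pi iu_k}},\qquad \Psi=\frac Y{B-1}.
\]
On the circle, $Y=\prod_{k\in I}\sin\pi(t_k-t)/\sin\pi(u_k-t)$, which is positive outside the intervals $[u_k,t_k]$. At each $t$ for which $e^{2\pi it}$ is a pole of $\Psi$, place a mass equal to the residue of $\Psi/\zeta$. Let $\sigma_1$ be the part of this measure on $\{t_k\colon k\geq1,\ k\notin I\}$. Let $-\sigma_0$ be the rest, which lives on $\{0\}\cup\{u_k\colon k\in I\}$. This gives (a) and the separation in (b).

Since $\pi\cot\pi t\geq\pi/(4t)$ on $(0,1/4]$,
\[
\log Y(1)=\sum_{k\in I}\int_{u_k}^{t_k}\pi\cot\pi t\,dt\geq\sum_{k\in I}\frac\pi{8k}\geq\frac\pi{8Q}\log\frac n{4Q}.
\]
As $\sigma_0(\{0\})=Y(1)/(\mathcal P(0)-n)$, inequality (\ref{flat}) completes (b).

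Finally, the residue theorem gives
\[
c_l=\frac1{2\pi i}\Big(\oint_{|\zeta|=4}-\oint_{|\zeta|=1/4}\Big)\zeta^{l-1}\Psi(\zeta)\,d\zeta.
\]
The function $\Psi$ is holomorphic off the unit circle and is $O(|\zeta|^{-n})$ at infinity, so both integrals vanish for $0<l<n$. On both contours $|Y|\leq(1+5/n)^n\lesssim1$. Also $|B|\leq5\cdot4^{-n}$ on the inner contour and $|B|\geq4^n/5$ on the outer one. This proves (c).
\end{proof}

The next two propositions let us build separated sources whose low-pass image peaks exactly on $\Gamma$, although none of them lies on $\Gamma$.

\begin{proposition}
\label{fejer}
For each even $\ell\geq2$, there is a real trigonometric polynomial $A$ on $\T$ whose partial sum $H=P_\ell A$ satisfies $H(0)=1$, $|H|<1$ elsewhere, and
\[
\sin^2(2\pi\ell t)\leq60\,(1-|H(t)|),\qquad |A(t)|\lesssim\frac{1-|H(t)|}{\log\ell}.
\]
\end{proposition}

\begin{proof}
Let $\theta=2\pi t$ and $h_\ell=\sum_{j=1}^\ell1/j$. Define
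\[
A_0=\frac1{h_\ell}\sum_{j=1}^\ell\frac{\cos(\ell-j)\theta-\cos(\ell+j)\theta}j=\frac{2\sin\ell\theta}{h_\ell}\sum_{j=1}^\ell\frac{\sin j\theta}j,
\]
and $A=A_0\,(1-\cos4\ell\theta)$. The sums $\sum_{j\leq\ell}j^{-1}\sin j\theta$ are uniformly bounded, so $|A|\lesssim h_\ell^{-1}\sin^2\ell\theta$. All frequencies of $A_0\cos4\ell\theta$ have modulus at least $2\ell$, so
\[
H=\frac1{h_\ell}\sum_{j=1}^\ell\frac{\cos(\ell-j)\theta}j.
\]
This is a convex combination of cosines that includes $1$ and $\cos\theta$. Hence $H(0)=1$, $|H|<1$ elsewhere, and
\[
1-|H|\geq\frac1{2h_\ell}\sum_{j=1}^\ell\frac{\sin^2(\ell-j)\theta}j.
\]
From $\ell=2(\ell-j)-(\ell-2j)$ we get $\sin^2\ell\theta\leq5\sin^2(\ell-j)\theta+5\sin^2(\ell-2j)\theta$. Dividing by $j$ and summing over $j\leq\ell/2$ gives $h_{\ell/2}\sin^2\ell\theta\leq30h_\ell(1-|H|)$. Since $h_\ell\leq2h_{\ell/2}$, both inequalities follow.
\end{proof}

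\begin{proposition}
\label{lattice}
Let $d\geq2$ and $\Delta\geq2$. There is $J=J(d,\Delta)\geq1$ such that, for every $b>0$ and all $M$ large in terms of $d,\Delta,b$, some probability measure $\varpi\in M_\Delta(\T^d;\Lambda_M)$ has the following properties. Its support is at distance at least $\Delta/M$ from $\Gamma$, and
\[
|P_M(f\varpi)-P_Mf|\leq J|f|\quad\text{on }\T^d
\]
whenever the spectrum of $f$ lies in $M\one+[-b,b]^d$ or in $-M\one+[-b,b]^d$.
\end{proposition}

\begin{proof}
Consider the space of real $d\times d$ matrices $B$ whose first column has sum zero. Since $d\geq2$, the functional $B\mapsto(Bk)_j$ is non-zero on this space for every $j$ and every $k\in\Z^d\setminus\{0\}$. By avoiding countably many hyperplanes, we find an invertible $B$ in the space such that its columns have $\ell^1$ norm less than $1/(2\Delta)$ and no point $\one+Bk$ with $k\neq0$ lies on the boundary of $[-1,1]^d$. Let $J$ be the number of $k\in\Z^d$ with $\one+Bk\in[-1,1]^d$.

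Choose integer matrices $B_M=MB+O(1)$ whose first column has sum zero. For large $M$, they are invertible and their columns have $\ell^1$ norm at most $M/(2\Delta)$. Let $\varpi$ be the uniform probability measure on the finite set
\[
X=\big\{x\in\T^d\colon B_M^{\mathsf T}x\equiv(\tfrac12,0,\dots,0)\bmod\Z^d\big\}.
\]
If $v\in\R^d$ represents the difference of two distinct points of $X$, then $B_M^{\mathsf T}v$ is a non-zero integer vector. If it represents the difference of a point of $X$ and a point of $\Gamma$, then the first entry of $B_M^{\mathsf T}v$ lies in $\frac12+\Z$. In both cases $\max_j|v_j|\geq\Delta/M$.

The modulus of $\hat\varpi$ is the indicator function of $B_M\Z^d$. Thus $f\varpi$ has the Fourier expansion
\[
f(x)+\sum_{k\neq0}\hat\varpi(B_Mk)\,e^{2\pi iB_Mk\cdot x}f(x).
\]
After division by $M$, the spectrum of the $k$-th term is within $O((|k|+b)/M)$ of $\pm\one+Bk$. The distance from that point to the boundary of $[-1,1]^d$ is at least $c_B|k|$ for some $c_B>0$. So for large $M$, the projection $P_M$ keeps fewer than $J$ of the terms with $k\neq0$ unchanged and annihilates all the others.
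\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Take $J$ from Proposition \ref{lattice}. Fix $\ell=\ell(d,\Delta)$ so that $|A|\leq(1-|H|)/(4J)$ in Proposition \ref{fejer}. Let $M$ be large and put $L=M-\ell$.

\emph{The measures on the diagonal.} Apply Proposition \ref{comb} with
\[
n=2dL,\qquad a=1/N,\qquad Q=\lceil2d\Delta\rceil+2\leq3d\Delta.
\]
This is allowed because $N\geq13dM\geq2\pi n$. For $j=0,1$, let $\nu_j$ be the image of $e^{2\pi idLt}\sigma_j$ under $t\mapsto t\one$, and let $\nu=\nu_1-\nu_0$. Then $\nu_0\in M_\Delta(\T^d;\Lambda_M)$ and
\begin{equation}
\label{atom}
|\nu_0(\{0\})|\gtrsim M^{-1+\frac1{8d\Delta}}(N/M)^2.
\end{equation}
We have $\hat\nu(m)=c_{dL-m\cdot\one}$, which vanishes when $|m\cdot\one|<dL$. Every other $m\in\Lambda_M$ is within $\ell^\infty$ distance $d\ell$ of one of the corners $\pm M\one$, and there $|\hat\nu(m)|\lesssim4^{d\ell}$. Accordingly,
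\[
P_M\nu=p_1+p_2,\qquad \|p_1\|_{L^\infty}+\|p_2\|_{L^\infty}\leq C_\ell,
\]
where $p_1$ and $p_2$ collect the frequencies near the two corners, and $C_\ell$ depends only on $d$ and $\ell$.

\emph{The weak sources.} Define
\begin{align*}
\gamma(x)&=\frac1{d-1}\sum_{j=2}^d\big(1-|H(x_1-x_j)|\big),\\
f_0(x)&=\frac{e^{2\pi iL\one\cdot x}}{d-1}\sum_{j=2}^dA(x_1-x_j),\\
f_k(x)&=p_k(x)\big(1-\cos(4\pi d\ell(x_1-x_2))\big),\qquad k=1,2.
\end{align*}
The function $\gamma\geq0$ vanishes exactly on $\Gamma$. By Proposition \ref{fejer},
\begin{equation}
\label{small}
|f_0|\leq\frac\gamma{4J},\qquad |f_1|+|f_2|\leq120d^3C_\ell\,\gamma.
\end{equation}
A frequency $L\one+k(e_1-e_j)$ belongs to $\Lambda_M$ exactly when $|k|\leq\ell$. So $P_Mf_0$ is obtained from $f_0$ by replacing $A$ with $H$. In particular, $|P_Mf_0|\leq1-\gamma$ and $P_Mf_0(t\one)=e^{2\pi idLt}$. A shift by $\pm2d\ell(e_1-e_2)$ moves every frequency of $p_1$ and $p_2$ out of $\Lambda_M$, so $P_M(f_1+f_2)=P_M\nu$.

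Each of $f_0,f_1,f_2$ has its spectrum within a distance of $M\one$ or $-M\one$ that depends only on $d$ and $\ell$. Take the corresponding measure $\varpi$ from Proposition \ref{lattice}, and set
\[
\alpha=\frac1{480d^3C_\ell J},\qquad \beta=(f_0+\alpha f_1+\alpha f_2)\,\varpi,\qquad q=P_M\beta-\alpha P_M\nu.
\]
That proposition and (\ref{small}) give $|q-P_Mf_0|\leq\gamma/2$. Therefore
\begin{equation}
\label{cert}
|q|\leq1-\gamma/2,\qquad q(t\one)=e^{2\pi idLt}.
\end{equation}

\emph{The example.} Let $b=\alpha\tau+\epsilon/C_\ell$ and
\[
\mu_0=b\nu_0+\tau\beta,\qquad \eta=\frac\epsilon{C_\ell}P_M\nu,\qquad \mu=b\nu_1.
\]
Then $\mu_0\in M_\Delta(\T^d;\Lambda_M)$, $\|\eta\|_{L^\infty}\leq\epsilon$, and
\begin{equation}
\label{data}
P_M(\mu_0+\eta)=P_M\mu+\tau q.
\end{equation}
On $\{|x|<1/N\}$, the measure $\mu$ vanishes and $\mu_0$ consists of the single mass $b\nu_0(\{0\})$ at the origin. So (\ref{lower}) follows from (\ref{atom}).

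\emph{Optimality and uniqueness.} By (\ref{cert}) and the positivity of $\sigma_1$, we have $\int\bar q\,d\mu=\|\mu\|$. Together with (\ref{data}), this shows that the objective of (\ref{SR2}) at any $\mu'$ exceeds its value at $\mu$ by
\[
\frac12\|P_M(\mu'-\mu)\|_{L^2}^2+\tau\Big(\|\mu'\|-\Re\int\bar q\,d\mu'\Big)\geq0.
\]
Thus $\mu$ is a solution. Suppose $\mu'$ is another. Then both terms vanish. By (\ref{cert}), $\mu'$ is the image on $\Gamma$ of $e^{2\pi idLt}\sigma'$ for a positive measure $\sigma'$. Since $P_M\mu'=P_M\mu$, the measures $\sigma'$ and $b\sigma_1$ have the same moments for $0\leq l\leq n$, and by conjugation for $|l|\leq n$. Integrating the product of $|e^{2\pi it}-e^{2\pi is}|^2$ over the at most $n$ atoms $s$ of $\sigma_1$ shows that $\sigma'$ is carried by those atoms. The invertibility of Vandermonde matrices then gives $\sigma'=b\sigma_1$.

For (\ref{SR1}), note that $q$ does not depend on $\tau$, and use the same example with $\tau=\delta/\|q\|_{L^2}\geq\delta$. By (\ref{data}), the residual of $\mu$ has norm exactly $\delta$. A feasible $\mu'$ with $\|\mu'\|\leq\|\mu\|$ therefore solves (\ref{SR2}), and so equals $\mu$. \qed

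\begin{remark}
\label{real}
Run the same construction with $\sigma_0=0$ and with $\sigma_1$ the uniform probability measure on the $n$ points $k/n$, whose moments also satisfy Proposition \ref{comb}(c). Then $\nu$ is real. Replace $\beta$ and $q$ by their real parts. Identity (\ref{data}) is preserved, and $|\Re q|=1$ only at the points $k\one/n$, where $\Re q=(-1)^k$. So $\mu_0$ and $\eta$ are real, and the unique solution is $\frac bn\sum_k(-1)^k\delta_{k\one/n}$. Each of its atoms has size at least $c(\epsilon+\tau)/M$ and lies at least $\Delta/M$ away from every true source.
\end{remark}

\subsection{Preliminary results for the upper bound}

A minimal measure has the form $q|\mu|$ for a polynomial $q$ bounded by one. To estimate its mass near the origin, we would like to test against $q$ times a cutoff, but this product has frequencies outside $\Lambda_M$. We first construct a substitute for it.

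For $p\in C(\T;\Lambda_M)$, let $p_\pm=\frac12\big(p\pm p'/(2\pi iM)\big)$. The Bernstein--Szeg\H{o} inequality states that $p^2+(p'/2\pi M)^2\leq\|p\|_{L^\infty}^2$ for real $p$ \cite[Chapter 11]{Boa54}. Applying it to the real parts of unimodular multiples of a complex $p$ gives
\begin{equation}
\label{szego1}
|e^{i\theta}p_++e^{-i\theta}p_-|=\Big|p\cos\theta+\frac{p'\sin\theta}{2\pi M}\Big|\leq\|p\|_{L^\infty},\qquad\theta\in\R.
\end{equation}
For $q\in C(\T^d;\Lambda_M)$ and $\varsigma\in\{\pm1\}^d$, let $q_\varsigma$ be the result of applying $p\mapsto p_{\varsigma_j}$ in the $j$-th variable, for each $j$. A tensor product of linear functionals on $C(\T;\Lambda_M)$ has norm at most the product of their norms, as one sees by applying them one variable at a time. Hence
\begin{equation}
\label{szego}
\sum_\varsigma q_\varsigma=q,\qquad |q_\varsigma|\leq\|q\|_{L^\infty},\qquad\Big|\sum_\varsigma e^{i\varsigma\cdot\theta}q_\varsigma\Big|\leq\|q\|_{L^\infty}\quad(\theta\in\R^d).
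\end{equation}
From now on, $\kappa=100$ and $b_0=\tan(\pi/(2\kappa))<0.016$.

\begin{proposition}
\label{positive}
Suppose $q\in C(\T^d;\Lambda_M)$ and $|q(x)|=\|q\|_{L^\infty}=1$. If $y\in\R^d$ and $b=\sum_j|y_j|\leq b_0$, then
\[
\Re\Big(\overline{q(x)}\sum_\varsigma(1-i\varsigma\cdot y)^{-\kappa}q_\varsigma(x)\Big)\geq\Re\,(1-ib)^{-\kappa}\gtrsim b_0-b.
\]
\end{proposition}

\begin{proof}
The second inequality holds because the middle term is $(1+b^2)^{-\kappa/2}\cos(\kappa\arctan b)$. For the first, we may assume $b>0$. Let
\[
f(t)=\Re\Big(\overline{q(x)}\sum_\varsigma e^{it\varsigma\cdot y/b}q_\varsigma(x)\Big).
\]
The difference between the two sides equals
\begin{equation}
\label{gamma}
\frac1{(\kappa-1)!}\int_0^\infty t^{\kappa-1}e^{-t}\big(f(bt)-\cos bt\big)\,dt.
\end{equation}
The frequencies of $f$ lie in $[-1,1]$. By (\ref{szego}), $|f|\leq1=f(0)$, so $f'(0)=0$. Thus $(f(t)-\cos t)/t$ is square integrable, has exponential type at most $1$, and vanishes at $0$. The sampling theorem at the points $k\pi$ yields
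\[
f(t)-\cos t=t^2\sum_{k\neq0}\frac{1-(-1)^kf(k\pi)}{k^2\pi^2}\,\psi_k(t),
\]
where the coefficients are non-negative and summable, and
\[
\psi_k(t)=\frac{\sin t}t\cdot\frac{k\pi}{k\pi-t}=\frac{\sin t}t+\frac{\sin t}{k\pi-t}.
\]
The first formula shows that $\psi_k\geq\frac{\sin2}2\cdot\frac\pi{\pi+2}>\frac14$ on $[0,2]$. The second shows that $|\psi_k|\leq2$ and $|\psi_k'|\leq1$ on $\R$.

Consequently, (\ref{gamma}) is a non-negative combination of the expectations $\mathbb E\,\psi_k(bX)$, where $X$ has density proportional to $t^{\kappa+1}e^{-t}$ on $(0,\infty)$. The mean and the variance of $X$ are both $102$. Since $102b<2$,
\[
\mathbb E\,\psi_k(bX)\geq\psi_k(102b)-b\sqrt{102}>0.25-0.17>0.\qedhere
\]
\end{proof}

\begin{proposition}
\label{test}
There are $c_1,C_1>0$, depending only on $d$, with the following property. Let $q\in C(\T^d;\Lambda_M)$ with $\|q\|_{L^\infty}\leq1$, let $C_1/M\leq h<\infty$ and $h\leq R\leq\infty$, and put $Z(x)=1+|x|/h$. Then there is $g\in C(\T^d;\Lambda_M)$ such that
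\begin{enumerate}[(a)]
\item $|g|\lesssim(Z^{-1}+h/R)\,\chi_R$,
\item $|g(x)-q(x)|\lesssim(|x|+1/M)/h+h/R$,
\item $\Re(\bar qg)\geq c_1Z^{-2}-C_1h/R$ at every point where $|q|=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Division in one variable.} Regard $p\in C(\T;\Lambda_M)$, with $\|p\|_{L^\infty}\leq1$, as a Laurent polynomial in $\zeta=e^{2\pi ix}$. For $r\geq1+1/M$, define
\[
\mathcal D_rp=\frac{p_-(\zeta)-p_-(r)k_r(\zeta)}{r-\zeta},\qquad k_r(\zeta)=\frac{\sum_{|m|\leq M}(r\zeta)^m}{\sum_{|m|\leq M}r^{2m}}.
\]
Since $k_r(r)=1$, we have $\mathcal D_rp\in C(\T;\Lambda_M)$. The polynomial $\tilde p(w)=w^Mp(1/w)$ is bounded by $1$ in the unit disc, and $p_-(r)=r^{M-1}\tilde p\,'(1/r)/(2M)$. The Schwarz--Pick inequality and summation of the geometric series give, for $|\zeta|=1$,
\[
|p_-(r)|\leq\frac{r^{M+1}}{2M(r^2-1)},\qquad |k_r(\zeta)|\leq\frac{4(r^2-1)}{r^{M+1}|r-\zeta|}.
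\]
In the second bound we used $r^{4M+2}\geq2$. Now put $z=1+(1-\zeta)/h$, so that $\Re z\geq1$ and $|z|\asymp1+|x|/h$. For $u\geq0$ and $r(u)=1+h(1+u)$, we have $r(u)-\zeta=h(u+z)$. Hence
\begin{equation}
\label{divide}
\Big|h\,\mathcal D_{r(u)}p-\frac{p_-}{u+z}\Big|\leq\frac2{Mh\,|u+z|^2}.
\end{equation}

\emph{A cutoff in one variable.} Let $F(w)=\exp(-w^{1/\kappa})$ on $\C\setminus(-\infty,0]$. This function is bounded and decays uniformly at infinity. Cauchy's formula on a keyhole contour gives, for $v>0$,
\[
F(vz)=\int_0^\infty\frac{\rho(vu)}{u+z}\,du,\qquad \rho(u)=-\frac1\pi\Im\exp\big(-u^{1/\kappa}e^{i\pi/\kappa}\big).
\]
Here $\rho$ is integrable and $|\rho(u)|\lesssim u^{1/\kappa}$. Since $|u+z|^2\geq u^2+|z|^2$,
\[
\int_0^\infty\frac{|\rho(vu)|}{|u+z|^2}\,du\lesssim\min\Big(v^{1/\kappa},\frac1{v|z|^2}\Big)\lesssim\frac{v^{1/\kappa}(1+v)}{(1+v|z|)^2}.
\]
Define a complex-linear operator on $C(\T;\Lambda_M)$ by
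\[
T_vp=h\int_0^\infty\rho(vu)\Big(\mathcal D_{r(u)}p+\overline{\mathcal D_{r(u)}\bar p}\Big)\,du.
\]
The conjugate of $(\bar p)_-$ is $p_+$, so (\ref{divide}) implies
\begin{equation}
\label{Tv}
\big|T_vp-F(vz)p_--F(v\bar z)p_+\big|\lesssim\frac1{Mh}\cdot\frac{v^{1/\kappa}(1+v)}{(1+v|z|)^2}.
\end{equation}
Moreover, by (\ref{szego1}),
\begin{equation}
\label{mainterm}
|F(vz)p_-+F(v\bar z)p_+|\leq|F(vz)|\lesssim(1+v|z|)^{-2}.
\end{equation}

\emph{Several variables.} Let $z_j$ be the value of $z$ at $x_j$, and define
\[
g=g_R=\frac{(d+1)^\kappa}{\kappa!}\int_{h/R}^\infty F(v)\,T_v^{\otimes d}q\,dv\ \in C(\T^d;\Lambda_M).
\]
For fixed $x_j$, inequalities (\ref{Tv}) and (\ref{mainterm}) are norm bounds for functionals of $p$, so they can be multiplied over $j$. As $Mh\geq1$ and $F(v)$ decays faster than any power of $v$, the integrand is $\lesssim\prod_j(1+v|z_j|)^{-2}$. We integrate the factor belonging to the largest $|x_j|$, using
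\[
\int_{h/R}^\infty\frac{dv}{(1+vZ)^2}\leq\frac{1}{Z\,(1+|x|/R)}\leq\frac{Z^{-1}+h/R}{(1+|x|/R)^2}.
\]
In the other factors we use $v|z_j|\gtrsim|x_j|/R$. This proves (a). We also obtain $|g_R-g_\infty|\lesssim h/R$, so it remains to prove (b) and (c) for $R=\infty$.

Let $g^\circ$ be the function obtained from $g_\infty$ by replacing each $T_v$ with its main term in (\ref{Tv}). Expanding the tensor product gives
\begin{equation}
\label{leak}
|g_\infty-g^\circ|\lesssim\frac1{Mh}\int_0^\infty\frac{v^{1/\kappa}\,dv}{(1+vZ)^2}\lesssim\frac{Z^{-1-1/\kappa}}{Mh}.
\end{equation}
Since $\int_0^\infty\exp(-v^{1/\kappa}w)\,dv=\kappa!\,w^{-\kappa}$ for $\Re w>0$, we have
\[
g^\circ=(d+1)^\kappa\sum_\varsigma(A-i\varsigma\cdot B)^{-\kappa}q_\varsigma,\qquad A=1+\sum_j\Re z_j^{1/\kappa},\quad B_j=\Im z_j^{1/\kappa}.
\]
The coefficient of each $q_\varsigma$ is a Lipschitz function of $(z_j)$ on $\{\Re z_j\geq1\}$, and it equals $1$ when all $z_j=1$. Thus $|g^\circ-q|\lesssim|x|/h$, and (b) follows from (\ref{leak}).

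Finally, $|\arg z_j|\leq\pi/2$ gives $A\asymp Z^{1/\kappa}$ and $\sum_j|B_j|\leq b_0(A-1)$. Where $|q|=1$, Proposition \ref{positive} with $y=B/A$ yields
\[
\Re(\bar qg^\circ)\gtrsim A^{-\kappa-1}\asymp Z^{-1-1/\kappa}.
\]
This dominates the error (\ref{leak}) once $Mh$ is large, and (c) follows.
\end{proof}

We next encode the error in a positive measure. Let $M\geq\Delta>2$, let $\mu_0\in M_\Delta(\T^d;\Lambda_M)$ have support $S$, let $\mu$ be minimal, and now write $\nu=\mu-\mu_0$. By the Hahn--Banach theorem, $\|\mu\|$ equals the norm of $\mu$ as a functional on the finite-dimensional space $C(\T^d;\Lambda_M)$; compare \cite[Section 2]{BL20}. So there is $q\in C(\T^d;\Lambda_M)$ with
\[
\|q\|_{L^\infty}\leq1,\qquad \mu=q\,|\mu|,\qquad |q|=1\text{ on the support of }\mu.
\]
Let $U_s=\{|x-s|\leq1/M\}$, $U=\bigcup_{s\in S}U_s$, and $\omega(x)=\min(1,M^2\operatorname{dist}(x,S)^2)$. Define
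\[
\lambda=\omega\,|\mu|+\sum_{s\in S}\Big(|\nu(U_s)|+M\sum_{j=1}^d\Big|\int_{U_s}(x_j-s_j)\,d\nu\Big|\Big)\delta_s.
\]
Outside $U$ we have $\nu=q\lambda$. On $U_s$, Taylor's formula gives, for $\phi\in C^2$,
\begin{equation}
\label{taylor}
\Big|\int_{U_s}\phi\,d\nu\Big|\lesssim\lambda(U_s)\,\sup_{U_s}\big(|\phi|+M^{-1}|\nabla\phi|+M^{-2}|\nabla^2\phi|\big).
\end{equation}

Call a weight $w>0$ \emph{moderate} if $w(y)\lesssim(1+M|x-y|)^{2d+1}w(x)$ for all $x,y$. Examples are $\chi_{1/M}$, $1+M|x|$, and the weight in Proposition \ref{test}(a). Fix a Schwartz function $\Phi$ with $\hat\Phi=1$ on $[-1,1]^d$. Every $p\in C(\T^d;\Lambda_M)$ is reproduced by convolution over $\R^d$ with $M^d\Phi(Mx)$. Hence, if $|p|\leq w$ and $w$ is moderate, then
\begin{equation}
\label{bern}
M^{-k}|\nabla^kp|\lesssim w\quad(k\leq3),\qquad\text{and so}\qquad\Big|\int_{U_s}\bar p\,d\nu\Big|\lesssim\int_{U_s}w\,d\lambda.
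\end{equation}

The next proposition says that, apart from a data term, a source carries only a fraction $O(1/\Delta)$ of the error around it.

\begin{proposition}
\label{spike}
Suppose $M\geq\Delta$ and $\Delta$ is large in terms of $d$. Put $R=\Delta/(2M)$. For every $s\in S$,
\[
\lambda(U_s)\lesssim\int\chi_R(x-s)|P_M\nu(x)|\,dx+\frac1\Delta\int\chi_R(x-s)\,d\lambda(x).
\]
\end{proposition}

\begin{proof}
Translate so that $s=0$. All other cubes $U_{s'}$ then lie in $\{|x|>R\}$. Let $\ell$ be a large constant to be chosen, and assume $\Delta\geq2\ell^2$. Implied constants will not depend on $\ell$. Put $h=\ell/M$, so that $h/R=2\ell/\Delta\leq1/\ell$. With $Z=1+|x|/h$, set
\[
X=\int_{|x|\leq R}Z^{-2}\omega\,d|\mu|,\qquad Y=\int\chi_R\,d\lambda,\qquad D=\int\chi_R|P_M\nu|\,dx.
\]
We use the normalized Fej\'er kernel
\[
G(x)=\prod_{j=1}^d\Big(\frac{\sin\pi(M+1)x_j}{(M+1)\sin\pi x_j}\Big)^2\in C(\T^d;\Lambda_M).
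\]
It satisfies $0\leq G\lesssim\chi_{1/M}$ and $1-G\gtrsim\min(1,M^2|x|^2)$. Note also that
\begin{equation}
\label{chi}
\chi_{1/M}\leq Z^{-2}\ \text{ everywhere},\qquad \chi_{1/M}\lesssim\Delta^{-2}\chi_R\ \text{ for }|x|>R.
\end{equation}

On $U_0$ we have $G=1+O(\omega)$ and $M^{-1}\partial_jG=-c_MMx_j+O(\omega)$, where $c_M\asymp1$. The integrals of these $d+1$ polynomials against $\nu$ equal their integrals against $P_M\nu$, and so are $O(D)$. By (\ref{bern}), this gives $\lambda(\{0\})\lesssim D+\int_{x\neq0}\chi_{1/M}\,d\lambda$. With (\ref{chi}) we obtain
\begin{equation}
\label{moments}
\lambda(U_0)\lesssim X+D+\Delta^{-2}Y.
\end{equation}

To estimate $X$, take $g$ from Proposition \ref{test}, let $\xi=\mu_0(\{0\})/|\mu_0(\{0\})|$, and put $p=g-\xi G$. By (a) and (\ref{chi}), $|p|\lesssim(Z^{-1}+h/R)\chi_R$. Therefore
\begin{equation}
\label{outer}
\Big|\int\bar p\,d\nu\Big|\lesssim D,\qquad \Big|\int_{|x|>R}\bar p\,d\nu\Big|\lesssim\frac\ell\Delta Y.
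\end{equation}

On $U_0$, write $p=(q-\xi G)+(g-q)$. Since $\mu=q|\mu|$,
\[
\Re\int_{U_0}\overline{(q-\xi G)}\,d\nu\geq\int_{U_0}(1-G)\,d|\mu|+|\mu_0(\{0\})|\big(1-\Re(\overline{q(0)}\xi)\big)\gtrsim\int_{U_0}\omega\,d|\mu|.
\]
By (b), $|g-q|\lesssim(1+M|x|)/\ell$. So by (\ref{bern}), the contribution of $g-q$ on $U_0$ is $O(\lambda(U_0)/\ell)$.

On $\{1/M<|x|\leq R\}$ we have $\Re(\bar p\,d\nu)\geq(\Re(\bar qg)-G)\,d|\mu|$. Consider a point of this region where $|q|=1$. If $M|x|\leq\sqrt\ell$, then $\Re(\bar qg)\geq1-O(\ell^{-1/2})$ by (b), while $1-G\gtrsim1$. If $M|x|>\sqrt\ell$, then $G\lesssim(M|x|)^{-2}\lesssim Z^{-2}/\ell$, and we use (c). For large $\ell$, both cases give
\[
\Re(\bar qg)-G\geq cZ^{-2}-C\ell/\Delta,
\]
with $c,C>0$ depending only on $d$. The $|\mu|$-measure of the region is $O(Y)$.

Adding the contributions of the two regions and using (\ref{outer}), we find
\[
X\lesssim D+\frac\ell\Delta Y+\frac1\ell\lambda(U_0).
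\]
Substitute this into (\ref{moments}), and fix $\ell=\ell(d)$ large enough to absorb the last term.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

By translation invariance, it suffices to estimate $K*\nu(0)$. Let $R=\Delta/(2M)$, $R\leq h\leq1$, and $Z=1+|x|/h$. Apply Proposition \ref{test} with this $h$ and with infinite outer radius. We get $g$ with $|g|\lesssim Z^{-1}$ everywhere and $\Re(\bar qg)\gtrsim Z^{-2}$ on the support of $\mu$. Split the left side of $\int\bar g\,d\nu=\int\bar g\,P_M\nu\,dx$ into integrals over $U$ and its complement. By (\ref{bern}),
\[
\int_{U^c}Z^{-2}\,d\lambda\lesssim\int Z^{-1}|P_M\nu|\,dx+\sum_{s\in S}\frac{\lambda(U_s)}{Z(s)}.
\]
The last sum also controls $\int_UZ^{-2}\,d\lambda$, so we may integrate over all of $\T^d$ on the left.

We claim that
\begin{equation}
\label{conv}
\sum_{s\in S}\frac{\chi_R(x-s)}{Z(s)}\lesssim\frac1{Z(x)}.
\end{equation}
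For the terms with $|s|\geq|x|/2$, this follows from (\ref{sum}) with $t=0$. The remaining terms have $|x-s|\geq|x|/2$, so by (\ref{sum}) their sum is $\lesssim(1+|x|/R)^{-1}\leq Z(x)^{-1}$.

Now insert Proposition \ref{spike}, use (\ref{conv}), and divide by $h$. For some $C_0=C_0(d)$, we arrive at
\begin{equation}
\label{mono}
\int\frac{h\,d\lambda}{(h+|x|)^2}\leq C_0\int\frac{|P_M\nu|\,dx}{h+|x|}+\frac{C_0}\Delta\int\frac{d\lambda}{h+|x|},\qquad R\leq h\leq1.
\end{equation}
We enlarge $C_0$ so that $\Delta\geq4C_0$ implies $\Delta\geq3$ and all earlier requirements on $\Delta$. Let $\gamma=C_0/\Delta\leq1/4$, and denote the two integrals on the right of (\ref{mono}) by $D(h)$ and $V(h)$. The left side is $-hV'(h)$, so (\ref{mono}) is the monotonicity inequality
\[
-\frac d{dh}\big(h^\gamma V(h)\big)\leq C_0\,h^{\gamma-1}D(h).
\]
Since $d\geq2$, the Cauchy--Schwarz inequality gives
\[
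D(h)\lesssim\sqrt{\log(2/h)}\ \|P_M\nu\|_{L^2}.
\]
At $h=1$, the left side of (\ref{mono}) is at least $\frac23V(1)$, so $V(1)\lesssim\|P_M\nu\|_{L^2}$. The function $h^{\gamma-1}\sqrt{\log(2/h)}$ is integrable on $(0,1)$. Integrating from $h$ to $1$, we conclude that
\[
\lambda(\{|x|\leq h\})\leq2hV(h)\leq C(d,\Delta)\,h^{1-\gamma}\|P_M\nu\|_{L^2},\qquad R\leq h\leq1.
\]
Finally, (\ref{taylor}) gives $|K*\nu(0)|\lesssim\|K\|_M\,\lambda(\{|x|\leq3r\})$. Taking $h=\min(1,\Delta r)$ proves the theorem. \qed

\subsection{Proof of Proposition \ref{bench}}

Let $\nu=\mu_1-\mu_0$ and $R=\Delta/(2M)$. Let $E$ be the supremum of $|\int\phi\,d\nu|$ over all $\phi\in C^1(\T^d)$ that are supported in a cube of radius $1/M$ and satisfy $\|\phi\|_{L^\infty}+M^{-1}\|\nabla\phi\|_{L^\infty}\leq1$. Then $E$ is finite, and we must show that $E\lesssim M^{-d/2}\|P_M\nu\|_{L^2}$.

Take such a $\phi$, and translate its cube to the origin. The atoms of $\nu$ in $\{|x|<R\}$ are contained in a pair of points $s\neq s'$. Let $G_0$ be the normalized Fej\'er kernel of degree $\lfloor M/2\rfloor$. Since $G_0\gtrsim1$ on the cube, the function $\psi=\phi/G_0$, extended by zero, satisfies $|\psi|\lesssim1$ and $|\psi(s')-\psi(s)|\lesssim\min(1,M|s-s'|)$. Choose $j$ with $|s_j-s_j'|=|s-s'|$, and let $k=\lfloor\frac12\min(M,|s-s'|^{-1})\rfloor$. Then $|e^{2\pi ik(s'_j-s_j)}-1|\gtrsim\min(1,M|s-s'|)$. So the polynomial
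\[
p(x)=G_0(x)\Big(\psi(s)+\big(\psi(s')-\psi(s)\big)\frac{e^{2\pi ik(x_j-s_j)}-1}{e^{2\pi ik(s'_j-s_j)}-1}\Big)
\]
belongs to $C(\T^d;\Lambda_M)$, agrees with $\phi$ at $s$ and $s'$, and satisfies $|p|+M^{-1}|\nabla p|\lesssim\chi_{1/M}$. In particular,
\[
\Big|\int p\,d\nu\Big|\leq\|p\|_{L^2}\|P_M\nu\|_{L^2}\lesssim M^{-d/2}\|P_M\nu\|_{L^2}.
\]

Take a smooth partition of unity $\{\theta_y\}$, indexed by $y\in M^{-1}\Z^d/\Z^d$, with $\theta_y$ supported in $\{|x-y|\leq1/M\}$ and $|\nabla\theta_y|\lesssim M$. If $|y|<R/2$, then $\int\theta_y(p-\phi)\,d\nu=0$. Otherwise $\theta_y\phi=0$ and $|\int\theta_yp\,d\nu|\lesssim E\chi_{1/M}(y)$. By (\ref{sum}), $|\int(p-\phi)\,d\nu|\lesssim E/\Delta$. Hence
\[
E\lesssim M^{-d/2}\|P_M\nu\|_{L^2}+E/\Delta,
\]
and the last term is absorbed when $\Delta$ is large. \qed

% % % % % % % % % % % % % % % % % % % %
\end{document}
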